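\documentclass[letterpaper,10pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\wt}{\widetilde}
\calclayout

\begin{document}

\title[On fourth moment theorems for $U$-statistics]{On fourth moment theorems for $U$-statistics with signed kernels: the exact number of sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine at how many sample sizes the marginal moments of a $U$-statistic of fixed order $n$ must be known in order to force asymptotic normality, when the kernel may change sign and any of the chaoses may contribute to the variance. For a Poisson process with finite control measure and a kernel in $L^4$, we prove a quantitative fourth moment theorem in which the fourth moment is evaluated at $3n-2$ distinct fixed multiples of the intensity. This number is sharp: for $n\geq2$, any $3n-3$ multiples and any $M$, there is a non-Gaussian $U$-statistic whose first $M$ standardized moments are exactly Gaussian at each of them. The same threshold holds asymptotically for classical $U$-statistics. For sums of the first $n\geq 3$ Wiener chaoses, observed along the Ornstein--Uhlenbeck semigroup, the threshold is $2n-2$. In particular, no finite number of moments characterizes the normal law among cubic polynomials in arbitrarily many Gaussian variables.
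\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivations and overview of the literature}
A centered Poisson $U$-statistic of order $n$ is a sum of multiple integrals of orders $1,\ldots,n$. When the kernel varies with the intensity, several of these may survive in the limit. This happens for the statistics studied by Bourguin and Durastanti \cite{BD17}, whose kernels $\sum_k\psi_{j,k}^{\otimes n}$ are built from needlets on a compact manifold (see also \cite{BDMP16}). Their analysis starts from the fact that the variance of each chaos carries its own power of the intensity. It leads to three regimes, in one of which all the chaoses have comparable size. Asymptotic normality is then obtained by estimating each contraction in the bound of Lachi\`eze-Rey and Peccati \cite{LRP13}.

\medskip
Within a single chaos, all these estimates can be replaced by one condition, namely that the standardized fourth moment tends to $3$. This is the fourth moment theorem. It is due to Nualart and Peccati \cite{NP05} on the Wiener space and to D\"obler and Peccati \cite{DP18} on the Poisson space (see also \cite{DVZ18}). For completely degenerate $U$-statistics it goes back to de Jong \cite{dJ90}, with quantitative versions in \cite{DP19,Dob23}. Other even moments are treated in \cite{AMMP16}, and Poisson and Gamma limits in \cite{Zhe26,MZ26}, again in a fixed chaos.

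\medskip
Much less is known for sums of chaoses. The fourth moment theorem holds for Poisson functionals with nonnegative kernels \cite{LRP13}, an assumption that oscillating kernels do not meet. On the Wiener space, Basse-O'Connor, Kramer-Bang and Svendsen \cite{BKS25} proved it for the sum of two integrals of different parities, and for independent chaotic components under a regularity condition. Herry, Malicet and Poly \cite{HMP24} identified the limit laws of Gaussian polynomials of bounded degree, but their description is not in terms of moments. Some restriction is certainly needed: if $Z$ is standard normal, the fourth cumulant of $Z+s(Z^3-3Z)$ vanishes for a certain $s<0$.

\medskip
Two questions arise. Do finitely many moments, in a number depending on $n$, always suffice? If not, is there a fourth moment theorem that covers every $U$-statistic? We answer the first question in the negative and the second in the positive. Our starting point is to treat the fourth cumulant as \cite{BD17} treats the variance, by separating the powers of the intensity. What matters turns out to be the number of intensities at which moments are evaluated. From an explicit threshold on, four moments are enough. Below it, no finite number of moments is.

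\subsection{Framework and main results}
Throughout the paper, $Z$ is a standard normal variable, and $\wt X=(X-\E X)/\sqrt{\Var X}$ for a non-constant $X\in L^2$. The Wasserstein distance $d_W(X,Y)$ is the supremum of $|\E\varphi(X)-\E\varphi(Y)|$ over $1$-Lipschitz functions $\varphi$. All measurable spaces are standard Borel.

\subsubsection{Main results: Poissonized case}
Let $\mu$ be a finite non-atomic measure and let $N_t$, $t>0$, be a Poisson random measure with control $t\mu$. For a symmetric kernel $h\in L^4(\mu^n)$, $h\neq0$, put
\begin{equation}\label{eq:U}
U(t)=\sum_{(x_1,\ldots,x_n)\in N^n_{t,\neq}}h(x_1,\ldots,x_n),
\end{equation}
where the sum runs over the $n$-tuples of distinct points of $N_t$. Set $\gamma_n=4^{-(3n-2)}$.

\begin{theorem}\label{thm:poisson}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n\geq1$, let $t_1,\ldots,t_{3n-2}$ be distinct positive numbers and let $T\subset(0,\infty)$ be compact. There is a constant $C$, depending only on these data, such that for all $\mu$ and $h$ as above
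\[
\sup_{t\in T}d_W\big(\wt U(t),Z\big)\leq C\max_{1\leq i\leq 3n-2}\big|\E\,\wt U(t_i)^4-3\big|^{\gamma_n}.
\]
\item[(ii)] Let $n\geq2$, let $t_1,\ldots,t_{3n-3}$ be distinct positive numbers and let $M\in\mathbb N$. There exist a finite non-atomic $\mu$ and a bounded symmetric $h\neq0$ such that
\[
\E\,\wt U(t_i)^k=\E Z^k\qquad\text{for all }1\leq k\leq M,\ 1\leq i\leq 3n-3,
\]
while $U(t)$ is not Gaussian for any $t>0$.
\end{enumerate}
\end{theorem}

Since $C$ depends neither on $\mu$ nor on $h$, part (i) applies to any sequence $(\mu_j,h_j)$ of fixed order: convergence of the $3n-2$ fourth moments to $3$ implies the central limit theorem at every $t>0$.

\begin{remark}
The kernel in (ii) is a step function, and the law of $U(t)$ depends only on its values and on the masses of finitely many disjoint sets. If $\mu_j$ are finite non-atomic measures with total mass tending to infinity, sets with these masses exist for all large $j$. The example can therefore be realized in any such asymptotic regime, with laws that do not depend on $j$.
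\end{remark}

\subsubsection{Main results: de-Poissonized case}
Let $X_1,X_2,\ldots$ be independent with common law $P$. For a symmetric $h\in L^4(P^n)$ that is not almost surely constant, put
\[
U'_m=\sum_{\substack{1\leq i_1,\ldots,i_n\leq m\\ \text{distinct}}}h(X_{i_1},\ldots,X_{i_n}).
\]

\begin{theorem}\label{thm:binomial}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n$, $t_1,\ldots,t_{3n-2}$ and $T$ be as in Theorem \ref{thm:poisson}(i). There are $C$ and $m_0$, depending only on these data, such that for all $P$ and $h$ as above and all $m\geq m_0$,
\[
\sup_{t\in T}d_W\big(\wt U'_{\lfloor tm\rfloor},Z\big)\leq C\Big(\max_{1\leq i\leq 3n-2}\big|\E(\wt U'_{\lfloor t_im\rfloor})^4-3\big|+\frac1m\Big)^{\gamma_n}.
\]
\item[(ii)] Let $n\geq 2$, $t_1,\ldots,t_{3n-3}$ and $M$ be as in Theorem \ref{thm:poisson}(ii), and let $P$ be uniform on $[0,1]$. There are bounded symmetric kernels $h^{(m)}$ such that, with $h=h^{(m)}$ and $m\to\infty$,
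\[
\E(\wt U'_{\lfloor t_im\rfloor})^k\to\E Z^k\qquad\text{for all }1\leq k\leq M,\ 1\leq i\leq 3n-3,
\]
while $\wt U'_{\lfloor tm\rfloor}$ has a non-Gaussian limit in law for every $t>0$.
\end{enumerate}
\end{theorem}

\subsubsection{Main results: Gaussian case}
Let $I_p^W$ denote the multiple Wiener integral of order $p$. For symmetric square integrable kernels $f_1,\ldots,f_n$, not all zero, put
\begin{equation}\label{eq:W}
F(t)=\sum_{p=1}^n t^{-p/2}I_p^W(f_p),\qquad t>0.
\end{equation}
For $t\geq1$, this is the image of $F(1)$ under the Ornstein--Uhlenbeck semigroup at time $\frac12\log t$.

\begin{theorem}\label{thm:wiener}
Let $n\geq3$.
\begin{enumerate}
\item[(i)] Let $t_1,\ldots,t_{2n-2}$ be distinct positive numbers. There is $C$, depending only on $n$ and the $t_i$, such that every $F$ as in \eqref{eq:W} satisfies
\[
d_W\big(\wt F(1),Z\big)\leq C\max_{1\leq i\leq 2n-2}\big|\E\,\wt F(t_i)^4-3\big|^{4^{1-n}}.
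\]
\item[(ii)] Let $t_1,\ldots,t_{2n-3}$ be distinct positive numbers and let $M\in\mathbb N$. There is $F$ as in \eqref{eq:W}, depending on finitely many Gaussian variables, such that $\E\,\wt F(t_i)^k=\E Z^k$ for all $k\leq M$ and all $i$, while $F(t)$ is not Gaussian for any $t>0$.
\end{enumerate}
\end{theorem}

Keeping only one of the $t_i$ answers the first question above.

\begin{corollary}
For every $M$, there are a Poisson $U$-statistic of order two, and a cubic polynomial in finitely many independent Gaussian variables, which are not Gaussian and whose first $M$ standardized moments are those of $Z$.
\end{corollary}

For $M\geq4$, neither degree can be lowered. In the Poisson case this is Theorem \ref{thm:poisson}(i) with $n=1$. In the Gaussian case, a quadratic polynomial can be diagonalized, and the fourth cumulant of $\sum_i(a_iZ_i+b_iZ_i^2)$ is $48\sum_ib_i^2(a_i^2+b_i^2)$.

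\subsection{Applications to needlet statistics}
In multiresolution analysis, the kernel changes only when the resolution level does. Each kernel is then used at many intensities, and the fourth moment theorem holds in its usual form.

\begin{corollary}\label{cor:needlet}
Fix $n$, a finite non-atomic $\mu$, and nonzero symmetric kernels $h_j\in L^4(\mu^n)$. Let $\tau_j>0$ satisfy $\tau_{j+1}\geq\rho\tau_j$ for some $\rho>1$. For $t\in[\tau_j,\tau_{j+1})$, let $V(t)$ be the statistic \eqref{eq:U} with kernel $h_j$. If $\E\,\wt V(t)^4\to3$ as $t\to\infty$, then $d_W(\wt V(t),Z)\to0$.
\end{corollary}

For example, consider the setting of \cite{BD17}. There $\mu(dx)=Rf(x)\,dx$ on a compact manifold of dimension $d$, and $h_j=\sum_k\psi_{j,k}^{\otimes n}$ for a needlet frame with scale parameter $B>1$. These kernels are bounded. Provided they are not $\mu^n$-null, Corollary \ref{cor:needlet} applies for any density $f$ and any rule $j=\lfloor\alpha\log_Bt\rfloor$ with $\alpha>0$. For a density of Besov regularity $s$, the choice $\alpha=1/(2s+d)$ is the critical regime of \cite{BD17}, in which no single chaos is expected to dominate.

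\subsection{Plan of the paper}
Section \ref{sec:prel} recalls the diagram formula and the Stein--Malliavin bounds, and introduces the polynomials from which the examples are built. In Section \ref{sec:main} we prove two more detailed statements and deduce the results above. Section \ref{sec:comp} compares them with earlier criteria and discusses the rate. The estimates and constructions used in Section \ref{sec:main} are established in Section \ref{sec:aux}.

\section{Preliminaries}\label{sec:prel}

\subsection{Poisson random measures and $U$-statistics}
Let $I_p^t$ be the multiple integral of order $p$ with respect to $N_t-t\mu$. By \cite[Lemma 3.5 and Theorem 3.6]{RS13}, the variable $t^{-n}(U(t)-\E U(t))$ equals
\begin{equation}\label{eq:F}
F(t)=\sum_{p=1}^n t^{-p}I_p^t(f_p)
\end{equation}
with $f_p=\binom np\int h\,d\mu^{n-p}$. We shall work with \eqref{eq:F} for arbitrary symmetric $f_p\in L^4(\mu^p)$, and call this the \emph{Poisson case}. The \emph{Gaussian case} refers to \eqref{eq:W}, where we may take $f_p\in L^2(\mu^p)$ with $\mu$ the Lebesgue measure on $[0,1]$. In both cases,
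\begin{equation}\label{eq:var}
\Var F(t)=\sum_{p=1}^np!\,\norm{f_p}_2^2\,t^{-p}.
\end{equation}
Unless stated otherwise, norms are taken with respect to powers of $\mu$.

\subsection{Diagrams and cumulants}
\begin{definition}
Arrange the arguments of $f_{p_1}\otimes\cdots\otimes f_{p_k}$ in $k$ rows, of sizes $p_1,\ldots,p_k\in\{1,\ldots,n\}$. A \emph{diagram} $\sigma$ is a partition of these arguments into blocks of size at least two, each meeting every row at most once. It is \emph{connected} if the rows cannot be split into two nonempty groups with no block meeting both. It is a \emph{pair diagram} if all blocks have size two. Its \emph{excess} is
\[
e(\sigma)=p_1+\cdots+p_k-|\sigma|=\sum_{A\in\sigma}(|A|-1).
\]
We write $J_\sigma$ for the $\mu^{|\sigma|}$-integral of the function obtained from $f_{p_1}\otimes\cdots\otimes f_{p_k}$ by identifying the arguments within each block.
\end{definition}

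Let $\kappa_k$ denote the cumulant of order $k\geq2$. The diagram formula (see \cite[Chapter 7]{PT11} and \cite[Theorem 3.1]{LPST14}) gives
\begin{equation}\label{eq:diagram}
\E F(t)^k=\sum_\sigma t^{-e(\sigma)}J_\sigma,\qquad \kappa_k(F(t))=\sum_{\sigma\text{ connected}}t^{-e(\sigma)}J_\sigma .
\end{equation}
In the Poisson case, the sums run over diagrams with $k$ rows of all sizes, and the formula holds when $f_p\in L^k(\mu^p)$. In the Gaussian case, they run over pair diagrams only, and square integrability suffices.

A connected diagram satisfies $k-1\leq e(\sigma)\leq(k-1)n$, the upper bound because $|\sigma|\geq\max_ip_i$. A pair diagram satisfies $e(\sigma)\leq kn/2$. With the notation $u=1/t$, which we keep from now on, $\kappa_k(F(t))$ is thus a polynomial
\begin{equation}\label{eq:coeff}
\kappa_k^F(u)=\sum_{e\geq k-1}c_{k,e}(F)\,u^e .
\end{equation}
For $k=4$, the range is $3\leq e\leq 3n$ in the Poisson case and $3\leq e\leq 2n$ in the Gaussian case. There are $3n-2$ and $2n-2$ coefficients, respectively.

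\subsection{Stein--Malliavin bounds}
The contraction $f\star_r^\ell g$ is obtained from $f\otimes g$ by identifying $r$ arguments of $f$ with $r$ arguments of $g$ and integrating out $\ell$ of them. We write $f\otimes_rg=f\star_r^rg$. In the Poisson case, let
\[
\mathcal B=\max_{1\leq\ell\leq r\leq p\leq q\leq n,\ \ell<q}\norm{f_p\star_r^\ell f_q}_2+\max_{1\leq p\leq n}\norm{f_p}_4^2 .
\]
In the Gaussian case, let $\mathcal B$ be the first maximum alone, restricted to $r=\ell$. A maximum over an empty set is zero.

\begin{theorem}\label{thm:SM}
If $\Var F(1)=1$, then $d_W(F(1),Z)\leq C(n)\,\mathcal B$.
\end{theorem}

The Poisson case is \cite[Theorem 3.5]{LRP13}. Its technical assumptions hold for bounded kernels, and the bound extends to $L^4$ by truncation because $\mu$ is finite. For the Gaussian case, see \cite[Theorem 5.1.3 and Lemma 6.2.1]{NP12}.

For a symmetric kernel $f$ of order $p$, define
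\[
\norm f_{[a]}=\Big(\int\Big(\int f^2\,d\mu^{p-a}\Big)^2d\mu^a\Big)^{1/4}\quad(1\leq a\leq p),\qquad
\norm f_{[0]}=\max_{1\leq r<p}\norm{f\otimes_rf}_2^{1/2}.
\]
We order these quantities by the integer $2p+a$, and set
\[
\nu_e=\max\big\{\norm{f_p}_{[a]}\colon 1\leq p\leq n,\ 0\leq a\leq p,\ 2p+a\geq e\big\},\qquad
\Theta=\max\big\{\nu_3,\norm{f_1}_2,\ldots,\norm{f_n}_2\big\}.
\]
In the Gaussian case, only $a=0$ is allowed in the definition of $\nu_e$. As $\norm{f_1}_{[0]}=0$, the number $\nu_3$ dominates all the $\norm{f_p}_{[a]}$ under consideration.

For $1\leq r<p$, view $f$ as the kernel of an operator $A\colon L^2(\mu^r)\to L^2(\mu^{p-r})$. Then $\norm A_{\rm op}^2\leq\norm{AA^*}_{\rm HS}=\norm{f\otimes_rf}_2$, whence
\begin{equation}\label{eq:op}
\norm{f\otimes_rg}_2\leq\norm f_{[0]}\norm g_2\qquad(1\leq r<p).
\end{equation}
If $\ell<r$, the Cauchy--Schwarz inequality gives $\norm{f\star_r^\ell g}_2\leq\norm f_{[r-\ell]}\norm g_{[r-\ell]}$. Moreover, $\norm f_{[p]}=\norm f_4$ and $\norm f_{[a]}^2=\norm{f\star_p^{p-a}f}_2$ for $1\leq a<p$. Consequently,
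\begin{equation}\label{eq:Bnu}
\nu_3^2\leq\mathcal B\leq2\,\Theta\,\nu_3 .
\end{equation}

\subsection{Two classes of polynomials}\label{sub:classes}
A \emph{normalized count} of rate $\lambda>0$ is a family $\xi(t)=\Pi(t)/t$, where $\Pi$ is a Poisson process of rate $\lambda$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable.

Let $\mathcal P_n$ be the class of families $F(t)=Q(\xi_1(t),\ldots,\xi_D(t))$, where $D$ is arbitrary, $Q$ is multi-affine and homogeneous of degree $n$ (or zero), and the $\xi_i$ are independent normalized counts of arbitrary rates $\lambda_i$. We may write $\Pi_i(t)=N_t(A_i)$ for disjoint sets with $\mu(A_i)=\lambda_i$. Then $t^nF(t)$ is a $U$-statistic \eqref{eq:U} whose kernel is a bounded step function. The mean of $F(t)$ does not depend on $t$.

Let $\mathcal W_n$ be the class of families \eqref{eq:W} that depend on finitely many Gaussian variables, together with zero. We denote by $H_k$ the Hermite polynomials, given by $e^{wx-w^2/2}=\sum_kH_k(x)w^k/k!$.

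Only one-dimensional marginal laws will matter. Each of the two classes satisfies \eqref{eq:coeff} and is closed under the following operations:
\begin{itemize}
\item[--] independent sums, under which the $c_{k,e}$ add;
\item[--] multiplication by $\alpha\in\R$, which multiplies $c_{k,e}$ by $\alpha^k$;
\item[--] the time change $F(t)\mapsto F(t/\lambda)$, $\lambda>0$, which multiplies $c_{k,e}$ by $\lambda^e$.
\end{itemize}

\section{Main results}\label{sec:main}

The first parts of our theorems rest on the following statement: the coefficients of the fourth cumulant, taken together, control all the contractions.

\begin{theorem}\label{thm:control}
Let the $f_p$ be not all zero, and let $K=\max_e|c_{4,e}(F)|$. Then
\[
K\leq C\,\Theta^3\nu_3\qquad\text{and}\qquad \frac{\nu_3}{\Theta}\leq C\Big(\frac K{\Theta^4}\Big)^{\gamma},
\]
where $C$ depends only on $n$, with $\gamma=\gamma_n$ in the Poisson case and $\gamma=4^{1-n}$ in the Gaussian case.
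\end{theorem}

\begin{proof}
The first bound follows from Proposition \ref{prop:holder}(ii). For the second, call a diagram with four rows \emph{balanced} if its rows have equal size and it has no block of size three. Split the sum defining $c_{4,e}$ accordingly. By Lemma \ref{lem:balanced}, the balanced part is at least $\norm{f_p}_{[a]}^4$ whenever $2p+a=e$. By Proposition \ref{prop:holder}(iii), the other part is at most $C\Theta^3\nu_{e+1}$ in absolute value. Since also $\nu_{e+1}^4\leq\Theta^3\nu_{e+1}$, the numbers $x_e=\nu_e/\Theta\in[0,1]$ and $\delta=K/\Theta^4$ satisfy
\[
x_e^4\leq\delta+Cx_{e+1}\qquad(e\geq3).
\]
We may assume $\delta\leq1$. In the Poisson case $x_{3n+1}=0$, and downward induction yields $x_e\leq C\delta^{4^{-(3n+1-e)}}$. It remains to take $e=3$. In the Gaussian case $x_{2n+1}=0$ and $x_{2p-1}=x_{2p}$, so only the $n-1$ steps $e=2n,2n-2,\ldots,4$ are needed.
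\end{proof}

The second parts rest on a statement in the opposite direction: with one intensity less, any finite number of even cumulants of order at least four can be prescribed freely.

\begin{theorem}\label{thm:onto}
Let $(\mathcal C,L)$ be either $(\mathcal P_n,3n-3)$ with $n\geq2$, or $(\mathcal W_n,2n-3)$ with $n\geq3$. Let $M\geq4$ be even. For $k=4,6,\ldots,M$, let $\Lambda_k\colon\R[u]\to\R^L$ be a linear map such that $\Lambda_k(u^{k-1}),\ldots,\Lambda_k(u^{k+L-2})$ is a basis of $\R^L$. Then the map
\[
\Phi\colon\mathcal C\to\R^D,\qquad\Phi(F)=\big(\Lambda_k(\kappa_k^F)\big)_{k=4,6,\ldots,M},\qquad D=L(M/2-1),
\]
is surjective.
\end{theorem}

\begin{proof}
The set $S=\Phi(\mathcal C)$ contains $0$ and is closed under addition. We show that it lies in no closed half-space through the origin, and that it has an interior point. That such a semigroup is the whole space is a standard fact (cf.\ \cite{HHL89}), whose proof we recall in the last step.

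\emph{Step 1.} Suppose that $\sum_k\langle y_k,\Lambda_k(\kappa_k^F)\rangle\geq0$ for all $F\in\mathcal C$, where the $y_k\in\R^L$ are not all zero. Let $k$ be the largest index with $y_k\neq0$. Replace $F$ by $\alpha F$, divide by $\alpha^k$ and let $\alpha\to\infty$. This gives
\[
\sum_{e\geq k-1}\beta_e\,c_{k,e}(F)\geq0\quad\text{for all }F\in\mathcal C,\qquad\text{where }\beta_e=\langle y_k,\Lambda_k(u^e)\rangle .
\]
Let $e\geq k-1$ be the smallest index with $\beta_e\neq0$. By the assumption on $\Lambda_k$, we have $e\leq k+L-2$. Replace $F(t)$ by $F(t/\lambda)$, divide by $\lambda^e$ and let $\lambda\to0$. We obtain $\beta_ec_{k,e}(F)\geq0$ for all $F\in\mathcal C$. This contradicts Proposition \ref{prop:signP} or Proposition \ref{prop:signW}, by which $c_{k,e}$ takes both signs. Hence the convex cone generated by $S$ is $\R^D$.

\emph{Step 2.} Since $\Phi(F)=\int_0^1\frac d{d\alpha}\Phi(\alpha F)\,d\alpha$, the derivatives $\frac d{d\alpha}\Phi(\alpha F)$, for $F\in\mathcal C$ and $\alpha\in\R$, span $\R^D$. Choose a basis among them, coming from $F_1,\ldots,F_D$. The map $(\alpha_1,\ldots,\alpha_D)\mapsto\sum_i\Phi(\alpha_iF_i)$ takes values in $S$ and has an invertible differential at some point. Thus $S$ contains an open ball $B(y,\varepsilon)$, and hence $B(qy,q\varepsilon)$ for every integer $q\geq1$.

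\emph{Step 3.} By Step 1 applied to the coordinate vectors and their negatives, there are finitely many $s_i\in S$ whose nonnegative real combinations fill $\R^D$. Rounding the coefficients to integers shows that every point is within distance $R=\sum_i|s_i|$ of an element of $S$. Take $q$ with $q\varepsilon>R$. Given $x\in\R^D$, write $x-qy=s+w$ with $s\in S$ and $|w|\leq R$. Then $x=s+(qy+w)\in S$.
\end{proof}

We now deduce the results stated in the introduction.

\begin{proof}[Proof of Theorems \ref{thm:poisson} and \ref{thm:wiener}]
(i) We treat any $F$ of the form \eqref{eq:F} or \eqref{eq:W}, normalized by $\Var F(1)=1$. By \eqref{eq:var}, $c(n)\leq\max_p\norm{f_p}_2\leq1$ for some $c(n)>0$, and $\Var F(t)$ is bounded above and away from zero on compact subsets of $(0,\infty)$. Put $\Delta=\max_i|\E\wt F(t_i)^4-3|$, so that $|\kappa_4(F(t_i))|\leq C\Delta$. The number of the $t_i$ equals the number of coefficients of $\kappa_4^F$. Inverting a Vandermonde matrix, we get $K\leq C\Delta$. As $\Theta\geq c(n)$, Theorem \ref{thm:control} gives
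\begin{equation}\label{eq:nuDelta}
\nu_3/\Theta\leq C_1\Delta^\gamma .
\end{equation}
If $C_1\Delta^\gamma\geq1$ there is nothing to prove, because $d_W\leq2$ for standardized variables. Otherwise $\nu_3<\Theta$, so that $\Theta=\max_p\norm{f_p}_2\leq1$, and \eqref{eq:Bnu} yields $\mathcal B\leq2C_1\Delta^\gamma$. Theorem \ref{thm:SM} gives the claim for $t=1$. In the Poisson case, $\wt F(t)$ has kernels $t^{-p}f_p/\sqrt{\Var F(t)}$ with respect to the control $t\mu$. The corresponding bound is at most $C\mathcal B$, uniformly in $t\in T$.

(ii) We may assume that $M\geq4$ is even. Apply Theorem \ref{thm:onto} with each $\Lambda_k$ equal to evaluation at the points $1/t_i$. The basis condition is again the invertibility of a Vandermonde matrix. Let $F_0$ be $\xi_1\cdots\xi_n$ in the Poisson case and $t^{-n/2}H_n(Z)$ in the Gaussian case. For every $t$, the variable $F_0(t)$ is non-constant and not Gaussian. Choose $F_1\in\mathcal C$ with $\Phi(F_1)=-\Phi(F_0)$, and put
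\[
F=F_0+F_1-F_0'-F_1',
\]
where primes denote copies and the four terms are independent. The odd cumulants of $F(t)$ vanish, and those of orders $4,6,\ldots,M$ vanish at every $t_i$. Hence the first $M$ moments of $\wt F(t_i)$ are those of $Z$. If $F(t)$ were Gaussian, Cram\'er's decomposition theorem would force $F_0(t)$ to be Gaussian. In the Poisson case, take $U(t)=t^nF(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binomial}]
(i) Attaching an independent uniform mark to each $X_i$, we may assume that $P$ is non-atomic. Let $(N)_p=N(N-1)\cdots(N-p+1)$, and let $S_{N,p}(g)$ be the sum of $g(X_{i_1},\ldots,X_{i_p})$ over distinct indices at most $N$. Hoeffding's decomposition (see \cite[Section 2.3]{DP19}) reads
\[
\frac{U'_N-\E U'_N}{(N)_n}=\sum_{p=1}^n\frac{S_{N,p}(g_p)}{(N)_p}.
\]
Here the symmetric kernels $g_p\in L^4(P^p)$ do not depend on $N$, and they integrate to zero in each variable. Denote this random variable by $F'(t)$ when $N=\lfloor tm\rfloor$. Put $\mu=mP$ and $f_p=m^{-p}g_p$, define $F(t)$ by \eqref{eq:F}, and scale $h$ so that $\Var F(1)=1$. The estimates below are uniform in $t\in T\cup\{t_1,\ldots,t_{3n-2}\}$.

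Expand $\E F'(t)^k$, for $k=2,4$, according to the pattern of coinciding indices. Patterns in which some index occurs once contribute zero. Hence
\[
\E F'(t)^k=\sum_\sigma\frac{(N)_{|\sigma|}}{m^{|\sigma|}}\prod_{i=1}^k\frac{m^{p_i}}{(N)_{p_i}}\,J_\sigma=\sum_\sigma t^{-e(\sigma)}\big(1+O(1/m)\big)J_\sigma .
\]
By \eqref{eq:diagram} and Proposition \ref{prop:holder}(i),
\[
\Var F'(t)=\Var F(t)+O(1/m),\qquad\kappa_4(F'(t))=\kappa_4(F(t))+O(\Theta^4/m).
\]
Let $\Delta$ now be the expression in parentheses in the statement. Vandermonde inversion gives $K/\Theta^4\leq C\Delta$, so \eqref{eq:nuDelta} holds. As before, $d_W(\wt F(t),Z)\leq C\Delta^{\gamma_n}$.

It remains to compare $F$ with $F'$, by the coupling of Dynkin and Mandelbaum \cite{DM83} (see also \cite{BDMP16}). Let $N^*$ be an independent Poisson variable of mean $tm$. Since $f_p$ integrates to zero in each variable, we may take $I_p^t(f_p)=S_{N^*,p}(f_p)$. Moreover,
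\[
\E\big(S_{N^*,p}(f_p)-S_{N,p}(f_p)\big)^2=p!\,\norm{f_p}_2^2\,m^{-p}\,\E\big|(N^*)_p-(N)_p\big|=O(m^{-1/2}).
\]
Therefore $d_W(\wt F'(t),\wt F(t))\leq Cm^{-1/4}\leq C\Delta^{\gamma_n}$.

(ii) Take $\mu$ and $h$ from the proof of Theorem \ref{thm:poisson}(ii), with $\mu$ the Lebesgue measure on an interval $[0,\lambda]$. For $m\geq\lambda$, let $h^{(m)}(x)=h(mx)$ on $[0,\lambda/m]^n$ and $h^{(m)}=0$ elsewhere. The number of $i\leq\lfloor tm\rfloor$ with $X_i\leq\lambda/m$ converges in law to a Poisson variable of mean $t\lambda$, and has bounded moments of all orders. Given this number, the points $mX_i$ in question are independent and uniform on $[0,\lambda]$. Since $h$ is bounded, $U'_{\lfloor tm\rfloor}$ converges to $U(t)$ in law and with all its moments.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:needlet}]
Fix $3n-2$ distinct points in $T=[1,\sqrt\rho\,]$. Given $t\in[\tau_j,\tau_{j+1})$, let $s=\max(\tau_j,t/\sqrt\rho)$. Then $t\in sT\subset[\tau_j,\tau_{j+1})$. Theorem \ref{thm:poisson}(i), applied to $s\mu$ and $h_j$, gives
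\[
d_W(\wt V(t),Z)\leq C\sup_{t'\geq t/\sqrt\rho}\big|\E\,\wt V(t')^4-3\big|^{\gamma_n}.\qedhere
\]
\end{proof}

\section{Some interpretations and comparisons with other results}\label{sec:comp}

For nonnegative kernels, every $J_\sigma$ is nonnegative, so one value of the fourth cumulant controls all the connected diagrams. This is the mechanism behind the fourth moment theorem of \cite{LRP13}. For signed kernels, only the last coefficient $c_{4,3n}=n!^3\int f_n^4\,d\mu^n$ keeps a fixed sign. Each of the other $3n-3$ coefficients takes both signs, and costs one more intensity. Higher cumulants are of no help, because their first $3n-3$ coefficients take both signs as well.

Our results also identify what is being checked when, as in \cite{BD17}, one estimates all the contractions.

\begin{corollary}
Consider a sequence $F_j$ of the form \eqref{eq:F}, with $n$ fixed and $\Var F_j(1)=1$, and let $t_1,\ldots,t_{3n-2}$ be distinct positive numbers. Then the bound $\mathcal B$ of Theorem \ref{thm:SM} tends to zero if and only if $\E\wt F_j(t_i)^4\to3$ for every $i$.
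\end{corollary}

\begin{proof}
Sufficiency was shown after \eqref{eq:nuDelta}. If $\mathcal B\to0$, then $\nu_3\to0$ by \eqref{eq:Bnu}. Thus $\Theta\leq1$ eventually, and $K\to0$ by Theorem \ref{thm:control}.
\end{proof}

In a single chaos, the distance to normality is bounded by the square root of the fourth cumulant \cite{DP18,DVZ18}. We do not claim that $\gamma_n$ is optimal. The exponent must, however, tend to zero as $n$ grows.

\begin{proposition}
For $n\geq2$, Theorem \ref{thm:poisson}(i) fails if $\gamma_n$ is replaced by any $\gamma>1/(6n-4)$.
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:onto} with $M=4$ and $\Phi=(c_{4,3},\ldots,c_{4,3n-1})$. The chaos kernels of $F_0=\xi_1\cdots\xi_n$ are nonnegative and $f_1\neq0$, so $c_{2,1}(F_0)>0$ and $c_{3,2}(F_0)>0$. Choose $F_1$ with $2\Phi(F_1)=-\Phi(F_0)$, and let $F=F_0+F_1-F_1'$, with independent terms. As $s\to\infty$, we have $\Var F(s)\asymp s^{-1}$, whence
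\[
\E\wt F(s)^3\asymp s^{-1/2},\qquad\E\wt F(s)^4-3=O(s^{-(3n-2)}).
\]
All moments of $\wt F(s)$ stay bounded, by \eqref{eq:coeff}. H\"older's inequality under an optimal coupling then gives $|\E\wt F(s)^3|\leq C_\theta\,d_W(\wt F(s),Z)^\theta$ for each $\theta\in(0,1)$. If the theorem held with exponent $\gamma$, applying it to multiples of $\mu$ would give $s^{-1/2}=O(s^{-(3n-2)\gamma\theta})$. Letting $\theta\to1$, we get $\gamma\leq1/(6n-4)$.
\end{proof}

Finally, the negative results have two limitations. They concern marginal moments, and say nothing about mixed moments at different intensities. They also concern the full class of kernels of a given order. A subclass, such as the needlet kernels, may require fewer intensities.

\section{Auxiliary results}\label{sec:aux}

We start with the estimates used in Theorem \ref{thm:control}.

\begin{lemma}\label{lem:pair}
Let $g_1,\ldots,g_k$ be square integrable functions of finitely many variables (possibly none), each variable occurring in exactly two of them. Then $\int\prod_i|g_i|\leq\prod_i\norm{g_i}_2$. If $g_k$ is symmetric and shares variables with at least two of the other functions, then
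\[
\Big|\int\prod_ig_i\Big|\leq\norm{g_k}_{[0]}\prod_{i<k}\norm{g_i}_2 .
\]
\end{lemma}

\begin{proof}
Multiply two of the $|g_i|$ and integrate out their common variables. By the Cauchy--Schwarz inequality, the $L^2$ norm of the result is at most the product of their norms. Iterating proves the first claim. For the second, begin by merging $g_k$ with a function that shares some of its variables. It does not share all of them, so \eqref{eq:op} applies. Then use the first claim.
\end{proof}

\begin{proposition}\label{prop:holder}
Let $\sigma$ be a diagram with four rows and excess $e$. In the Gaussian case, assume that it is a pair diagram. Then:
\begin{enumerate}
\item[(i)] $|J_\sigma|\leq\Theta^4$;
\item[(ii)] if $\sigma$ is connected, $|J_\sigma|\leq\Theta^3\nu_e$;
\item[(iii)] if $\sigma$ is connected and not balanced, $|J_\sigma|\leq\Theta^3\nu_{e+1}$.
\end{enumerate}
\end{proposition}

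\begin{proof}
Let $a,b,c$ be the numbers of blocks of sizes $4,3,2$. Let $b_i,c_i$ count the blocks of sizes $3,2$ that meet row $i$. Then $e=3a+2b+c$ and $p_i=a+b_i+c_i$. Put
\[
E_i=2p_i+(a+b_i)=3a+3b_i+2c_i,\qquad\text{so that}\qquad\sum_{i=1}^4E_i=12a+9b+4c=4e+b .
\]
Number the rows so that $E_4$ is maximal. Then $E_4\geq e$. Equality forces $b=0$ and $E_1=\cdots=E_4$, in which case $\sigma$ is balanced. Thus (ii) and (iii) will follow once we show that, for connected $\sigma$,
\begin{equation}\label{eq:claim}
|J_\sigma|\leq\Theta^3\norm{f_{p_4}}_{[a+b_4]} .
\end{equation}

We first give a bound valid for every $\sigma$. Let $x$ collect the variables of the blocks of size four, $y$ those of the blocks of size three that meet row $1$, and $z$ those of the other blocks of size three. Let $G_i$ be the $L^2$ norm of $f_{p_i}$ in its paired variables. By Lemma \ref{lem:pair}, $|J_\sigma|\leq\int G_1G_2G_3G_4\,dz\,dy\,dx$, where $G_1$ does not depend on $z$. H\"older's inequality gives
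\[
\int G_2G_3G_4\,dz\leq\norm{G_2}_{L^2(dz)}\norm{G_3}_{L^4(dz)}\norm{G_4}_{L^4(dz)}=:G_2'G_3'G_4' .
\]
Each variable in $y$ occurs in exactly two of $G_2',G_3',G_4'$. The Cauchy--Schwarz inequality, followed by Lemma \ref{lem:pair} for the functions $(G_i')^2$, yields
\[
\int G_1G_2'G_3'G_4'\,dy\leq\norm{G_1}_{L^2(dy)}\prod_{i=2}^4\norm{G_i'}_{L^4(dy^{(i)})},
\]
where $y^{(i)}$ is the part of $y$ that occurs in row $i$. Finally, apply H\"older's inequality in $x$ with four equal exponents. We have bounded $|J_\sigma|$ by a product of four factors. The $i$-th is the $L^4$ norm, in some of the variables of $f_{p_i}$, of its $L^2$ norm in the others. It equals $\norm{f_{p_i}}_{[a']}$ if there are $a'\geq1$ outer variables, and $\norm{f_{p_i}}_2$ if there are none. This proves (i). Row $4$ has $a+b_4$ outer variables, so \eqref{eq:claim} holds when $a+b_4\geq1$.

Now let $\sigma$ be connected, with $a=b_4=0$. Suppose that row $4$ is joined to only one row $i$. Then $c_i\geq p_4$, and $3b_i+2c_i=E_i\leq E_4=2p_4$ forces $b_i=0$ and $c_i=p_4$. Rows $i$ and $4$ are then cut off from the others, a contradiction. Hence row $4$ is joined to at least two rows. All blocks of size three lie on rows $1,2,3$. Fixing their variables $y$ and using the second part of Lemma \ref{lem:pair}, we obtain
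\[
|J_\sigma|\leq\norm{f_{p_4}}_{[0]}\int\prod_{i=1}^3\norm{f_{p_i}(y,\cdot)}_2\,dy\leq\norm{f_{p_4}}_{[0]}\,\Theta^3 .
\]
The last step is H\"older's inequality with exponents $2,4,4$, and is immediate if $b=0$. This proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $0\leq a\leq p$. The connected balanced diagrams with rows of size $p$ and $a$ blocks of size four have excess $2p+a$, and the sum of their integrals is at least $\norm{f_p}_{[a]}^4$.
\end{lemma}

\begin{proof}
Such a diagram has $2(p-a)$ pairs, so its excess is $3a+2(p-a)$. If $a\geq1$, connectedness is automatic. By the Gaussian diagram formula, the sum then equals
\[
\binom pa^4a!^3\int\E\big[I^W_{p-a}(f_p(x,\cdot))^4\big]\,\mu^a(dx).
\]
By Jensen's inequality, the integrand is at least $\norm{f_p(x,\cdot)}_2^4$. If $a=0$, the sum is $\kappa_4(I_p^W(f_p))$. By the formula of Nualart and Peccati \cite{NP05} (see \cite[Lemma 5.2.4]{NP12}), this is at least $\sum_{r=1}^{p-1}p!^2\binom pr^2\norm{f_p\otimes_rf_p}_2^2$.
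\end{proof}

We turn to the sign changes used in Theorem \ref{thm:onto}. For $\mathcal C=\mathcal P_n$ or $\mathcal W_n$, let $\mathcal K_k(\mathcal C)$ be the closure of $\{\alpha\kappa_k^F\colon\alpha>0,\ F\in\mathcal C\}$ in the space of polynomials of degree at most $kn$. In this space, pointwise convergence on $(0,\infty)$ is the same as convergence of coefficients. To prove that $c_{k,e}$ takes both signs on $\mathcal C$, it therefore suffices to show that the coefficient of $u^e$ takes both signs on $\mathcal K_k(\mathcal C)$. Signs are always meant strictly.

\begin{proposition}\label{prop:signP}
Let $n\geq2$, let $k\geq4$ be even and let $0\leq v\leq3n-4$. Then $c_{k,k-1+v}$ takes both signs on $\mathcal P_n$.
\end{proposition}

\begin{proof}
Write $\mathcal K_k=\mathcal K_k(\mathcal P_n)$. We first enlarge the supply of examples. If $\xi$ has rate $\lambda\to\infty$, then $\xi(t)/\lambda\to1$, and $(\xi(t)-\lambda)/\sqrt\lambda$ tends to a centered Gaussian variable $G$ of variance $u$, in both cases with all moments. By the first limit, a monomial of degree $q<n$ can be padded with $n-q$ new counts. Together with the second, this shows that $\kappa_k^F\in\mathcal K_k$ whenever $F$ is a multi-affine polynomial of degree at most $n$ in independent normalized counts and an independent $G$.

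Let $V$ be a multi-affine polynomial of degree at most $n-1$ in normalized counts. Let $\xi_\varepsilon$ have rate $\varepsilon$, with $V,G,\xi_\varepsilon$ independent, and consider
\[
F=G+\xi_\varepsilon\big(\delta V-\tfrac12\delta^2G\big).
\]
Fix $t$ and $\delta>0$. With probability $1-\varepsilon t+O(\varepsilon^2)$ we have $\xi_\varepsilon=0$ and $F=G$. With probability $\varepsilon t+O(\varepsilon^2)$ we have $\xi_\varepsilon=u$ and $F=(1-\delta^2u/2)G+\delta uV$. The remaining values of $\xi_\varepsilon$ contribute $O(\varepsilon^2)$ to each moment. Put $w=\delta uz$. As formal power series in $z$,
\[
\log\E e^{zF}=\frac{uz^2}2+\varepsilon t\Big(e^{-w^2(1-\delta^2u/4)/2}\,\E e^{wV}-1\Big)+O(\varepsilon^2).
\]
Extract the coefficient of $z^k/k!$ and divide by $\varepsilon\delta^k$. Letting $\varepsilon\to0$ and then $\delta\to0$, we find
\begin{equation}\label{eq:hermite}
u^{k-1}\,\E H_k(V)\in\mathcal K_k .
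\end{equation}

Take $V=y+s\,\xi_1\cdots\xi_{n-1}$, with unit rates and $y,s\in\R$. Then
\[
\E H_k(V)=\sum_{l=0}^k\binom kl s^lH_{k-l}(y)\,(\E\xi_1^l)^{n-1}.
\]
For $l\geq1$, $\E\xi_1^l$ is a polynomial in $u$ of degree $l-1$ whose coefficients are Stirling numbers, and thus all positive. The least $l$ for which $u^v$ occurs in $(\E\xi_1^l)^{n-1}$ is $l=0$ if $v=0$, and $l=1+\lceil v/(n-1)\rceil\leq4$ otherwise. For this $l$, the coefficient of $u^{k-1+v}$ in \eqref{eq:hermite} is
\[
c\,s^lH_{k-l}(y)+O(s^{l+1})\qquad(s\downarrow0),
\]
with $c>0$. If $l<k$, the polynomial $H_{k-l}$ takes both signs, and so does the coefficient. This settles all $k\geq6$, as well as $k=4$ with $v\leq2n-2$. In particular, it settles $n=2$.

It remains to treat $k=4$ and $2n-1\leq v\leq3n-4$, which we do by induction on $n\geq3$. Let $Y\in\mathcal P_{n-1}$ be independent of $\xi_\varepsilon$, and let $F=\xi_\varepsilon(Y-\E Y)$. Dividing $\kappa_4^F$ by $\varepsilon$ and letting $\varepsilon\to0$, we find that $\mathcal K_4$ contains
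\[
u^3\,\E(Y-\E Y)^4=u^3\big(\kappa_4^Y(u)+3(\Var Y)^2\big).
\]
By \eqref{eq:var}, $(\Var Y)^2$ has degree at most $2n-2<v$. The coefficient of $u^{3+v}$ is therefore $c_{4,v}(Y)$. Since $0\leq v-3\leq3(n-1)-4$, it takes both signs by the induction hypothesis.
\end{proof}

\begin{proposition}\label{prop:signW}
Let $n\geq3$, let $k\geq4$ be even and let $0\leq v\leq2n-4$. Then $c_{k,k-1+v}$ takes both signs on $\mathcal W_n$.
\end{proposition}

\begin{proof}
\emph{The case $v=0$.} Let $F=\sum_{p=1}^3a_pu^{p/2}H_p(Z)/p!$. A connected pair diagram of excess $k-1$ defines a tree on its $k$ rows. A tree with degrees $p_1,\ldots,p_k$ arises from $\prod_ip_i!$ diagrams. By Cayley's formula, there are $(k-2)!/\prod_i(p_i-1)!$ labelled trees with these degrees. Hence $c_{k,k-1}(F)$ is $(k-2)!$ times the coefficient of $x^{k-2}$ in $(a_1+a_2x+a_3x^2/2)^k$. Given $y\in\R$, choose the $a_p$ so that $a_1+a_2x+a_3x^2/2=1-(y+x)^2$. Then
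\[
c_{k,k-1}(F)=\frac{d^{k-2}}{dy^{k-2}}(1-y^2)^k .
\]
This nonzero polynomial has integral zero over $[-1,1]$, so it takes both signs.

\emph{The case $1\leq v\leq2n-5$.} Let $G_1,\ldots,G_{n-1},Y$ be independent centered Gaussian variables with $\Var G_p=u^p$ and $\Var Y=u$. Consider
\[
F=A+YB,\qquad A=\sum_{p=1}^{n-1}a_pG_p,\qquad B=\sum_{p=1}^{n-1}b_pG_p .
\]
Write $Y=u^{1/2}Z_0$, and replace $G_p$ by $u^{p/2}(Np!)^{-1/2}\sum_{i\leq N}H_p(Z_{p,i})$, with independent standard normal variables. This gives an element of $\mathcal W_n$ whose moments converge to those of $F$ as $N\to\infty$. Thus $\kappa_k^F\in\mathcal K_k(\mathcal W_n)$. Put
\[
\pi(u)=\sum_pa_pb_pu^{p-1},\qquad\theta(u)=\sum_pb_p^2u^{p-1}.
\]
Given $Y$, the variable $F$ is centered Gaussian with variance $\Var A+2u\pi Y+u\theta Y^2$. Integrating over $Y$ gives, for small $z$,
\[
\log\E e^{zF}=\frac{z^2}2\Var A-\frac12\log(1-z^2u^2\theta)+\frac{z^4u^3\pi^2}{2(1-z^2u^2\theta)} .
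\]
Multiply $A$ by $\alpha$, divide the coefficient of $z^k$ by $\alpha^2$ and let $\alpha\to\infty$. With $q=(k-4)/2$, we obtain
\begin{equation}\label{eq:path}
u^{k-1}\pi(u)^2\theta(u)^q\in\mathcal K_k(\mathcal W_n).
\end{equation}
If no $b_p$ vanishes, $\pi$ can be any polynomial of degree at most $n-2$. By closedness, \eqref{eq:path} holds for all such $\pi$ and all $\theta$ of degree at most $n-2$ with nonnegative coefficients. Write $v=i+j$ with $0\leq i<j\leq n-2$, and take $\pi=u^i\pm u^j$ and $\theta=1$. The coefficient of $u^{k-1+v}$ is $\pm2$.

\emph{The case $v=2n-4$, $k\geq6$.} Take $\pi=u^{n-3}(1+su)$ and $\theta=1+u$ in \eqref{eq:path}. The coefficient of $u^{k-1+v}$ is $s^2+2qs+\binom q2$, where $q\geq1$. It is positive for $s=1$ and negative for $s=-q$.

\emph{The case $v=2n-4$, $k=4$.} For $F=u^{n/2}H_n(Z)+su^{(n-2)/2}H_{n-2}(Z)$, the coefficient $c_{4,2n-1}(F)$ is $4s$ times the number of connected pair diagrams with rows of sizes $n,n,n,n-2$. There is at least one: join rows $3$ and $4$ by $n-2$ pairs, rows $1$ and $2$ by $n-1$ pairs, and row $3$ to each of rows $1$ and $2$ by one pair. Taking $s=\pm1$ concludes the proof.
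\end{proof}

\end{document}
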